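# The Price of Uniformity in Network and Panel Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of uniformity over thresholds in logit distribution regression with two-way fixed effects. We assume $n$ independent cells, bounded covariates and coefficients, information of order $n$ at each threshold, and leverages at most $n^{-\nu}$ for some $\nu>2/5$. We place no other restriction on the missing cells and no smoothness on the outcome distributions. Suppose that every threshold indicator has variance at least $1/(4\kappa)$, where $\kappa=n^{o(1)}$. The bias corrected fixed effects estimator then has uniform error $O_P(\min\{\kappa^{1/4},\sqrt{\log n}\}/\sqrt n)$, and it obeys a functional central limit theorem if $\kappa$ is bounded. When $\kappa\to\infty$, a design built from a binary tree attains this error bound, although the estimator is root-$n$ consistent at each threshold. The minimax rate for the coefficient function is then $\sqrt{\log\kappa/n}$, and an estimator that links the thresholds attains it.

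## 1. Introduction

Distribution regression (DR) fits a binary regression at each threshold of the outcome. Conclusions about quantiles, or about the shape of an effect, involve many thresholds at once and require uniform error bounds. Chernozhukov, Fernández-Val and Weidner (2024), henceforth CFW, showed that uniformity costs only a constant factor in network and panel models with two-way fixed effects.

Their theory has three restrictions that matter here. Each row and column has a bounded number of missing cells. The thresholds form a fixed finite set, or the outcomes have regular densities. Finally, the conditional probabilities are bounded away from zero and one. Matched data with bunched outcomes can violate all three.

We study how far these restrictions can be relaxed while the estimator remains well behaved at each single threshold. The first can be replaced by a bound on leverages, and the second can be dropped. The cost of uniformity is then governed by the third. Let $1/(4\kappa)$ be a lower bound on the variances of the threshold indicators. Under Assumption 1 below, with $\kappa\to\infty$, the worst-case errors for the coefficients have the following exact orders.

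| Problem | $\sqrt n\,\times$ error |
|---|---|
| One threshold, fixed effects DR | $1$ |
| All thresholds, fixed effects DR | $\min\{\kappa^{1/4},\sqrt{\log n}\}$ |
| All thresholds, best possible estimator | $\sqrt{\log\kappa}$ |

Uniform root-$n$ estimation over this class is therefore possible if and only if $\kappa$ is bounded. Beyond that point, fitting each threshold separately is not rate optimal. For example, if $\kappa=\log^2n$, the logit index is at most $2\log\log n+O(1)$ in absolute value. Fixed effects DR can already lose a factor $\sqrt{\log n}$, whereas only $\sqrt{\log\log n}$ is unavoidable.

The mechanism is a change in the cells that the estimator relies on. These cells depend on the threshold through a high-dimensional weighted projection. We construct a design in which the estimator moves through $\exp(c\sqrt\kappa)$ substantially different sets of cells, as long as the sample is large enough to contain them. An identity for the increments of the estimator, combined with Hilbert's inequality, shows that no design allows more, apart from the value of $c$.

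**Literature review.** DR is due to Foresi and Peracchi (1995), and Chernozhukov, Fernández-Val and Melly (2013) developed its functional limit theory in cross sections. Belloni, Chernozhukov, Chetverikov and Wei (2018) allowed many controls under sparsity and smoothness in the threshold. The closest work is CFW, which builds on Fernández-Val and Weidner (2016). Szini (2026) estimated the DR coefficients in sparse networks by pairwise differencing, and Czarnowske and Stammann (2026) studied fixed effects estimators in unbalanced panels. We know of no earlier bound on the DR process that is free of the dimension, the design and smoothness, nor of lower bounds of the kind given here.

Several of our tools come from elsewhere. Jochmans and Weidner (2019) related fixed effects regressions to graph Laplacians, and Kline, Saggio and Sølvsten (2020) used leverages to handle general two-way designs. The bias correction follows Cordeiro and McCullagh (1991). The orthogonality behind our identity is Tellegen's (1952) theorem for electrical networks. The use of harmonic weights with Hilbert's inequality is adapted from the lower bound of Høyer, Neerbek and Shi (2002) for quantum ordered search.

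**Plan of the paper.** Section 2 describes the model and Section 3 the estimators. Section 4 states the results, Section 5 constructs the examples, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\dagger$ for the pseudo-inverse. Scalar functions and products act on vectors entry by entry. Positive constants $c,C$ depend only on the constants $C_0,\nu,d_x$ of Assumption 1 and may change between lines. Outer expectations are used where needed.

## 2. Model and Parameters of Interest

### 2.1. Distribution Regression on a General Design

We observe $(y_e,x_e)$ for the cells $e=(i,j)$ in a set $\mathcal D$ of size $n$, where $x_e\in\mathbb R^{d_x}$. All statements are conditional on $\mathcal D$, the covariates and the unobserved effects. On a nonempty compact set of thresholds $\mathcal Y\subset\mathbb R$,
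$$
p_e(y):=\Pr(y_e\le y)=\Lambda(\pi_e(y)),\qquad \pi_{ij}(y)=x_{ij}'\beta(y)+\alpha_i(y)+\gamma_j(y), \tag{1}
$$
where $\Lambda$ is the logistic distribution function. All of these objects may vary with $n$. Define
$$
Y_e(y)=1\{y_e\le y\},\qquad \xi_e=Y_e-p_e,\qquad \lambda_e=p_e(1-p_e).
$$

Let $V\subseteq\mathbb R^{\mathcal D}$ be the space of vectors $u_{ij}=x_{ij}'\beta+\alpha_i+\gamma_j$, and let $P$ be the orthogonal projector onto $V$. The *leverage* of cell $e$ is $P_{ee}$. Under Assumption 1 the coefficient in $u$ is unique, and we denote it by $\beta[u]$.

### 2.2. Estimands

Let $x_e^0$ and $x_e^1$ be counterfactual covariate values, and put $(T_ku)_e=u_e+(x_e^k-x_e)'\beta[u]$. The counterfactual distributions are
$$
F_k(y)=n^{-1}\sum_e\Lambda\big((T_k\pi(y))_e\big),\qquad k\in\{0,1\}.
$$
A *target* $\theta(y)=\Theta(\pi(y))$ is a coordinate of $\beta(y)$ or one of the $F_k(y)$.

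## 3. Estimation and Uniform Inference

### 3.1. Fixed Effects Estimator and Bias Correction

Let $\widehat\pi(y)$ maximize the logit likelihood of $Y(y)$ over $V$, and set it to zero if no maximizer exists. A hat on any other quantity denotes evaluation at $\widehat\pi(y)$.

For $\pi\in V$, let $b\in V$ be the Euclidean gradient of $\sqrt n\,\Theta$ on $V$. Put $g=0$ for a coefficient and $g=n^{-1/2}\Lambda''(T_k\pi)$ for $F_k$. Define
$$
M=\big(P\operatorname{diag}(\Lambda'(\pi))P\big)^\dagger,\qquad a=Mb,\qquad \mathcal B=\tfrac12\sum_e\big[g_e-a_e\Lambda''(\pi_e)\big]M_{ee}.
$$
The bias corrected estimator is
$$
\widetilde\theta(y)=\widehat\theta(y)-\widehat{\mathcal B}(y)/\sqrt n .
$$
The correction in CFW replaces $M_{ee}$ by
$$
M^\circ_{ij}=\Big(\sum_{j'}\lambda_{ij'}\Big)^{-1}+\Big(\sum_{i'}\lambda_{i'j}\Big)^{-1},
$$
where the sums run over observed cells. Under their assumptions the two corrections are asymptotically equivalent.

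### 3.2. Confidence Bands

Let $\widehat\sigma^2(y)=\sum_e\widehat a_e(y)^2\widehat\xi_e(y)^2$, and draw independent standard normal multipliers $\omega_e$. Let $\widehat t$ be the conditional $\tau$-quantile of the supremum, over targets and thresholds, of
$$
\Big|\sum_e\omega_e\widehat a_e(y)\widehat\xi_e(y)\Big|\Big/\widehat\sigma(y).
$$
The bands are $\widetilde\theta(y)\pm\widehat t\,\widehat\sigma(y)/\sqrt n$. This is the multiplier bootstrap used by CFW. When $F_0$ and $F_1$ are nondecreasing, Lemmas 1 and 2 of CFW convert their joint band into bands for quantile functions and quantile effects.

### 3.3. An Anchored Estimator

Let $\theta$ be a coordinate of $\beta$, so that $b$ is known and does not depend on $y$. Define
$$
\overline\theta(y)=n^{-1/2}\sum_eb_e\Big[\widehat\pi_e+\widehat\xi_e/\widehat\lambda_e-\big(\widehat p_e-\tfrac12\big)\widehat M_{ee}\Big](y).
$$
This is the coefficient in an unweighted two-way linear regression of the term in brackets on $x_e$. Its level may be imprecise, but its increments over short ranges are accurate.

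Draw $N_0=\lceil\kappa^5\rceil$ cells independently, with probabilities $b_e^2/\|b\|^2$. Group together the thresholds at which the indicators of all the drawn cells agree. This gives at most $N_0+1$ groups. The *anchor* $y^*$ of $y$ is the smallest threshold in its group, and the anchored estimator is
$$
\check\theta(y)=\widetilde\theta(y^*)+\overline\theta(y)-\overline\theta(y^*).
$$
It uses the value of $\kappa$ in Assumption 1.

## 4. Asymptotic Theory

Fix $d_x$, $C_0\ge200$ and $\nu\in(2/5,1/2)$. Let $\kappa=\kappa_n\ge2$ satisfy $\log\kappa=o(\log n)$.

**Assumption 1 (Sampling and Design).** The outcomes are independent and satisfy (1). For all $e\in\mathcal D$, $y\in\mathcal Y$ and $k\in\{0,1\}$:

(i) *Boundedness:* $\|x_e\|$, $\|x_e^k\|$ and $\|\beta(y)\|$ are at most $C_0$.

(ii) *Information:* $n^{-1}\sum_e\lambda_e(y)u_e^2\ge\|\beta\|^2/C_0$ for every vector $u_{ij}=x_{ij}'\beta+\alpha_i+\gamma_j$.

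(iii) *Leverage:* $P_{ee}\le n^{-\nu}$.

(iv) *Tails:* $\lambda_e(y)\ge1/(4\kappa)$.

We denote the class of designs and distributions satisfying Assumption 1 by $\mathcal M_n$.

**Remark 1 (Assumption 1).** Part (ii) says that the information matrix $W(y)$ of CFW has eigenvalues at least $1/C_0$. With bounded coefficients and counterfactual covariates, their assumptions imply ours for a bounded $\kappa$, because their leverages are $O(n^{-1/2})$. Part (iii) allows the fraction of observed cells to vanish polynomially. The outcomes may have any number of atoms, at locations that differ across cells. ∎

### 4.1. Increments of the DR Process

The leading term of $\sqrt n(\widetilde\theta-\theta)$ is $Z(y)=\langle a(y),\xi(y)\rangle$. Let $G$ be the centered Gaussian process with the same covariance, jointly over targets. Put
$$
\sigma^2(y)=\mathbb EZ(y)^2,\qquad \rho^2(s,t)=\mathbb E[Z(s)-Z(t)]^2 .
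$$

**Lemma 1 (Increments and Entropy).** *Let Assumption 1 hold. For $s<t$ in $\mathcal Y$ and $\Delta_e=p_e(t)-p_e(s)$,*
$$
\rho^2(s,t)=\sum_ea_e(s)a_e(t)\Delta_e(1-\Delta_e)+\langle b(s)-b(t),a(s)-a(t)\rangle. \tag{2}
$$
*For $0<\epsilon\le1/2$, the covering numbers of $(\mathcal Y,\rho)$ satisfy*
$$
\log N(\epsilon)\le C\log(1/\epsilon)\big[\sqrt\kappa+\log(1/\epsilon)\big]. \tag{3}
$$

For a coefficient, the last term of (2) vanishes. A cell then contributes only if it has mass between the two thresholds, however much its weight changes.

**Theorem 1 (Fixed Effects DR on General Designs).** *Along any sequence of models in $\mathcal M_n$, the following statements hold for all targets.*

*(i) We have $c\le\sigma(y)\le C$, and $\sqrt n[\widetilde\theta(y_n)-\theta(y_n)]/\sigma(y_n)\to_d\mathcal N(0,1)$ for every nonrandom sequence $y_n\in\mathcal Y$.*

*(ii) The uniform error satisfies*
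$$
\sqrt n\sup_{y\in\mathcal Y}|\widetilde\theta(y)-\theta(y)|=O_P\big(\min\{\kappa^{1/4},\sqrt{\log n}\}\big).
$$

*(iii) For $\tau\in(0,1)$, the joint coverage probability of the bands in Section 3.2 tends to $\tau$.*

*(iv) If $\kappa$ is bounded, then $\mathbb Ef(\sqrt n(\widetilde\theta-\theta))-\mathbb Ef(G)\to0$, uniformly over functionals $f$ that are bounded by one and 1-Lipschitz in the supremum norm.*

### 4.2. Lower Bounds

The next result shows that part (ii) cannot be improved.

**Theorem 2 (Sharpness for Fixed Effects DR).** *Let $\kappa\to\infty$ and $d_x=1$. For large $n$ there are models in $\mathcal M_n$, with a binary treatment and $x_e^k=k$, such that*
$$
\Pr\Big(\sqrt n\sup_{y\in\mathcal Y}|\widetilde\beta(y)-\beta(y)|\ge c\min\{\kappa^{1/4},\sqrt{\log n}\}\Big)\to1 .
$$
*The same holds for $\widetilde F_1-\widetilde F_0$ as an estimator of $F_1-F_0$. Both statements remain true if the bias correction is omitted or replaced by that of CFW.*

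Part of this loss is specific to the estimator, and part of it is unavoidable.

**Theorem 3 (Minimax Rate).** *(i) Along any sequence of models in $\mathcal M_n$, the anchored estimator of any coordinate $\theta$ of $\beta$ satisfies*
$$
\sqrt n\sup_{y\in\mathcal Y}|\check\theta(y)-\theta(y)|=O_P(\sqrt{\log\kappa}).
$$

*(ii) Let $\kappa\to\infty$ and $d_x=1$. For large $n$,*
$$
\inf_{\beta^\#}\ \sup_{\mathcal M_n}\ \Pr\Big(\sqrt n\sup_{y\in\mathcal Y}|\beta^\#(y)-\beta(y)|\ge c\sqrt{\log\kappa}\Big)\ge\tfrac12,
$$
*where the infimum is over all possibly randomized estimators based on the full data. The same lower bound holds for $F_1-F_0$.*

**Remark 2 (Smooth outcomes).** Suppose that $\mathcal Y=[0,1]$ and that all the indices $\pi_e$ have a common bounded Lipschitz constant. For a coefficient, (2) and (A.3) below give $\rho^2(s,t)=O(|s-t|)$, so the factor in Theorem 1(ii) can be replaced by one. The lower bounds for $\beta$ therefore require outcome distributions outside this smooth class. ∎

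## 5. Two Examples

### 5.1. Designs from Circuits

Both examples start from a directed multigraph with $m$ links, which we view as an electrical circuit. It depends on integers $q,K\geq1$ and has two parts.

- The *battery* consists of $q$ internally disjoint paths from a node $\mathsf t$ to a node $\mathsf s$. Each path has $qK$ links.
- The *load* connects $\mathsf s$ back to $\mathsf t$ and has at most $q^2K$ links.

Thus $q^2K\le m\le2q^2K$. Put $D=\lfloor\sqrt{n/(4m)}\rfloor$. Replace each node by $D$ columns and each link by $D$ rows. The rows of a link are observed with all the columns of its two end nodes. Set $x_e=1$ if the row belongs to a battery link and the column belongs to the head of that link, and $x_e=0$ otherwise.

This uses $2mD^2\le n/2$ cells. Place the other $n'$ cells in two separate, complete, untreated blocks of sizes $D'\times D_1$ and $(D'+1)\times D_2$. Here $D'=\lfloor\sqrt{n'}/2\rfloor$, and $D_2\in[D',2D')$ is congruent to $n'$ modulo $D'$. Then $D_1$ is an integer, and $D_1\ge D'$ for large $n$.

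The outcomes take values in $\{1,\dots,q+1\}$, and $\mathcal Y=\{1,\dots,q\}$. Set $\beta=0$ and $\gamma_j=0$. Rows outside the load have $\alpha_i=0$. The rows of a load link $\ell$ have a distribution function $p_\ell$, that is, $\alpha_i(y)=\Lambda^{-1}(p_\ell(y))$.

The conductance of a load link at threshold $y$ is $w_\ell(y)=4p_\ell(y)[1-p_\ell(y)]$. Battery links have conductance one.

### 5.2. The Tree

Let
$$
K=\big\lfloor\min\{\sqrt\kappa/4,\ (1/2-\nu)\log n\}\big\rfloor,\qquad q=2^K .
$$
The load is a complete binary tree of depth $K$ with root $\mathsf s$. Number its leaves $1,\dots,q$ from left to right, and merge them into $\mathsf t$.

Let $I_\ell$ be the interval of leaves below link $\ell$, and let $p_*<1/2$ solve $4p_*(1-p_*)=1/\kappa$. Set
$$
p_\ell(y)=\begin{cases}p_*&y<\min I_\ell,\\ 1/2&y\in I_\ell,\\ 1-p_*&y>\max I_\ell.\end{cases}
$$
At threshold $y$, the links on the path to leaf $y$ have conductance one, and all other load links have conductance $1/\kappa$. At each of the $K$ levels, a fraction of at most $K/\kappa$ of the current leaves this path. Most of the current therefore follows the path to a depth of order $\sqrt\kappa$.

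### 5.3. Parallel Links

Let $K=1$ and $q=\lfloor\kappa^{1/4}\rfloor$. The load consists of $q$ parallel links $\ell=1,\dots,q$, with
$$
p_\ell(y)=\begin{cases}yq^{-4}&y<\ell,\\ 1/2&y=\ell,\\ 1-(q+1-y)q^{-4}&y>\ell.\end{cases}
$$
Every outcome value has positive probability on every load link. This lets us perturb $\beta$ at one threshold without violating monotonicity.

## 6. Conclusion

Under Assumption 1, the uniform inference method of CFW extends to general designs and to outcomes without smoothness, once the bias correction uses exact weighted leverages. The worst-case cost of uniformity grows like $\kappa^{1/4}$ until it reaches $\sqrt{\log n}$. For the coefficients, linking the thresholds reduces this cost to the optimal $\sqrt{\log\kappa}$.

The lower bounds use constructed designs, and we do not claim them for complete panels. We also do not claim that the leverage exponent $2/5$ is sharp. For counterfactual distributions we have found the exact worst-case rate of fixed effects DR, but we leave open whether another estimator attains the lower bound of Theorem 3.

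## Appendix A. Proofs of the Main Results

Put $h=n^{-\nu}$ and $\delta_n=nh^{5/2}$. Then $\delta_n$ is a negative power of $n$, and $\sqrt h\le\sqrt n\,h^{3/2}\le\delta_n$. We write $X\lessapprox X'$, or $X=\widetilde O(X')$, if $|X|\le C(\kappa\log n)^CX'$. An event is *overwhelming* if its complement has probability $O(n^{-30})$, uniformly over $\mathcal M_n$.

### A.1. Technical Lemmas

**Elementary bounds.** On $V$, the eigenvalues of $M$ lie in $[4,4\kappa]$, and $M$ vanishes on $V^\perp$. Hence, for $u\in V$,
$$
M\operatorname{diag}(\lambda)u=u,\qquad \|u\|_\infty\le\sqrt h\,\|u\|,\qquad M_{ee}+(M^2)_{ee}\lessapprox h .
$$

Assumption 1(ii) gives $\|\beta[u]\|\le Cn^{-1/2}\|u\|$, so $T_k$ has bounded operator norm. For $F_k$ we have $b=n^{-1/2}T_k^*\Lambda'(T_k\pi)$, where $T_k^*$ is the adjoint. Therefore, for every target and all $\pi,\pi'\in V$,
$$
\|b\|+\|g\|\le C,\qquad \|b(\pi)-b(\pi')\|+\|g(\pi)-g(\pi')\|\le Cn^{-1/2}\|\pi-\pi'\|. \tag{A.1}
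$$

Next,
$$
\sigma^2=\langle b,Mb\rangle=\max_{u\in V\setminus\{0\}}\frac{\langle b,u\rangle^2}{\sum_e\lambda_eu_e^2}.
$$
Since $|(\log\Lambda')'|\le1$, Assumption 1(i) gives $c\lambda\le\Lambda'(T_k\pi)\le C\lambda$. Cauchy–Schwarz and Assumption 1(ii) then give $\sigma\le C$.

For the lower bound $\sigma\ge c$, take $u$ equal to the corresponding covariate if the target is a coefficient, and $u=\mathbf 1$ if it is $F_k$. The second case uses $\sum_e\lambda_e\ge cn$, which follows from Assumption 1(i)–(ii). We also obtain $\|a\|\le2\sqrt\kappa\,\sigma\le C\sqrt\kappa$ and $\|a\|_\infty\lessapprox\sqrt h$.

Finally, let $\pi=\pi(y)$, and let $\pi'\in V$ satisfy $\|\pi'-\pi\|_\infty\le\epsilon\le1$. Then $e^{-\epsilon}M\preceq M(\pi')\preceq e^\epsilon M$, so
$$
|M_{ee}(\pi')-M_{ee}|\lessapprox\epsilon h,\qquad\|a(\pi')-a\|\lessapprox\epsilon,\qquad|\mathcal B(\pi')-\mathcal B|\lessapprox\epsilon\sqrt n\,h. \tag{A.2}
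$$
The last bound also holds for the correction of CFW. Indeed, $M^\circ_e$ changes by a factor of at most $e^{\epsilon}$. Moreover $M_e^\circ\le2M_{ee}$, as one sees by inserting row and column indicators in $M_{ee}=\max_{u\in V\setminus\{0\}}u_e^2/\sum_f\lambda_fu_f^2$.

**Proof of Lemma 1.**

*Step 1: the identity.* For $u\in V$ we have $\sum_e\lambda_e(y)a_e(y)u_e=\langle b(y),u\rangle$. Also,
$$
\Delta_e(1-\Delta_e)=\operatorname{Var}[Y_e(t)-Y_e(s)]=\lambda_e(s)+\lambda_e(t)-2\mathbb E\xi_e(s)\xi_e(t).
$$
The sum in (2) therefore equals
$$
\langle b(s),a(t)\rangle+\langle b(t),a(s)\rangle-2\mathbb EZ(s)Z(t).
$$
Adding the last term of (2) and using $\sigma^2=\langle b,a\rangle$ gives $\rho^2(s,t)$.

*Step 2: an additive bound.* Put $B=\log(4\kappa)$. Since $\Lambda'(z)\le e^{-|z|}$, we have $|\pi_e|\le B$. Each $\pi_e$ is nondecreasing, so
$$
\mu_e(s,t)=[\pi_e(t)-\pi_e(s)]/(2B)
$$
lies in $[0,1]$ and is additive over adjacent intervals. Direct calculation gives
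$$
\Delta_e=2\sinh\big(\tfrac12[\pi_e(t)-\pi_e(s)]\big)\sqrt{\lambda_e(s)\lambda_e(t)}. \tag{A.3}
$$
We claim that
$$
\Delta_e(1-\Delta_e)\le4\sqrt\kappa\,\mu_e(s,t)\sqrt{\lambda_e(s)\lambda_e(t)}.
$$
If $\mu_e\le1/2$, convexity gives $2\sinh(B\mu_e)\le2\mu_ee^{B/2}=4\sqrt\kappa\,\mu_e$. If $\mu_e>1/2$, use
$$
\Delta_e(1-\Delta_e)\le\lambda_e(s)+\lambda_e(t)\le2\sqrt{\kappa\lambda_e(s)\lambda_e(t)}.
$$

Let $v_e=\sqrt{\lambda_e}\,|a_e|$, so that $\|v\|=\sigma$. By the claim, (2) and (A.1),
$$
\rho^2(s,t)\le4\sqrt\kappa\sum_ev_e(s)v_e(t)\mu_e(s,t)+C\sqrt\kappa\,B\Big[n^{-1}\sum_e\mu_e(s,t)\Big]^{1/2}. \tag{A.4}
$$
Independence and the reverse triangle inequality in each cell also give
$$
\|v(s)-v(t)\|\le\rho(s,t). \tag{A.5}
$$

*Step 3: localization.* Fix $y_0$ and $0<\epsilon\le C$, and consider the $\rho$-ball of radius $2\epsilon$ around $y_0$. On this ball, $v(y)\le v(y_0)+z(y)$, where $z(y)=|v(y)-v(y_0)|$ has norm at most $2\epsilon$. Insert this in (A.4), and apply Cauchy–Schwarz to the terms containing $v(y_0)$. This gives
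$$
\rho^2(s,t)\le4\sqrt\kappa\sum_ez_e(s)z_e(t)\mu_e(s,t)+C\sqrt\kappa\,B\Big[\sum_e\{v_e(y_0)^2+n^{-1}\}\mu_e(s,t)\Big]^{1/2}.
$$
The expression in brackets is the increment of a nondecreasing function whose range has length at most $C$. We can thus split the ball into at most $1+C\kappa B^2\epsilon^{-4}$ pieces, within each of which the last term is at most $\epsilon^2/2$.

*Step 4: counting.* Suppose that $t_1<\dots<t_N$ lie in one piece and have pairwise distances above $\epsilon$. For $i<j$,
$$
\epsilon^2/2\le4\sqrt\kappa\sum_ez_e(t_i)z_e(t_j)\sum_{i\le r<j}\mu_e(t_r,t_{r+1}).
$$
Multiply by $1/(j-i)$ and sum over $i<j$. The left side becomes at least $\epsilon^2N(\log N-1)/2$.

Hilbert's inequality implies $\sum_{i,j\ge0}u_iu'_j/(i+j+1)\le4\|u\|\|u'\|$ for all square-summable sequences $u,u'$. Hence, for each $e$ and $r$,
$$
\sum_{i\le r<j}\frac{z_e(t_i)z_e(t_j)}{j-i}\le2\sum_iz_e(t_i)^2.
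$$
Since $\sum_r\mu_e(t_r,t_{r+1})\le1$, the summed right side is at most
$$
8\sqrt\kappa\sum_i\|z(t_i)\|^2\le32\sqrt\kappa\,N\epsilon^2 .
$$
Thus $\log N\le1+64\sqrt\kappa$.

Each ball of radius $2\epsilon$ is therefore covered by $e^{C\sqrt\kappa}(1+\epsilon^{-4})$ balls of radius $\epsilon$. The diameter of $\mathcal Y$ is at most $C$. Halving the radius $O(\log(1/\epsilon))$ times gives (3). ∎

In the next two lemmas, fix $y$ and put $L=M\xi$.

**Lemma 2 (Polynomials in the Scores).** *Let $d$ be nonrandom with $\|d\|\lessapprox1$. With overwhelming probability, each of*
$$
\|L\|_\infty,\quad\|P(d\xi)\|,\quad\sum_ed_e(L_e^2-M_{ee}),\quad\sum_ed_e(\xi_eL_e-\lambda_eM_{ee}),\quad\sum_ed_e\xi_eL_e^2
$$
*is $\widetilde O(\sqrt h)$.*

*Proof.* By Markov's inequality it suffices to bound $L^p$ norms with $p=30\log n$.

Hoeffding's inequality gives $\|\langle u,\xi\rangle\|_{L^p}\le C\sqrt p\,\|u\|$ for nonrandom $u$. The first bound follows from $(M^2)_{ee}\lessapprox h$, and it also holds in $L^{2p}$. The second follows from Minkowski's inequality and $\sum_{e,f}P_{fe}^2d_e^2\le h\|d\|^2$.

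For a function $S$ of independent Bernoulli variables, let $\nabla_fS$ be its change when $Y_f$ is flipped. Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) implies
$$
\|S-\mathbb ES\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla S\|\,\big\|_{L^p}.
$$
Take $S=\sum_ed_e\xi_e^iL_e^j$, with $(i,j)$ equal to $(0,2)$, $(1,1)$ or $(1,2)$. Then
$$
|\nabla_fS|\le|d_f|(|L_f|+M_{ff})^j+j\big|[M(d\xi^iL^{j-1})]_f\big|+\sum_e|d_e|M_{ef}^2.
$$
As vectors indexed by $f$, the first two terms have norm $\widetilde O(\sqrt h)$ in $L^p$, by the bounds already proved. The third has norm $\widetilde O(h)$, because the symmetric matrix with entries $(M_{ef})^2$ has row sums $\widetilde O(h)$.

Finally, $\mathbb EL_e^2=M_{ee}$, $\mathbb E\xi_eL_e=\lambda_eM_{ee}$ and $|\mathbb E\xi_eL_e^2|\le(M_{ee})^2$. The last of these contributes $\widetilde O(\sqrt n\,h^2)=\widetilde O(\sqrt h)$. ∎

**Lemma 3 (Expansions).** *With overwhelming probability, the likelihood has a maximizer, $\|\widehat\pi-\pi\|_\infty\lessapprox\sqrt n\,h^{3/2}$, and*
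$$
\sqrt n(\widehat\theta-\theta)=Z+\mathcal B+\widetilde O(\delta_n),\qquad\sqrt n(\widetilde\theta-\theta)=Z+\widetilde O(\delta_n).
$$
*For a coefficient we also have $\sqrt n(\overline\theta-\theta)=\overline Z+\widetilde O(\delta_n)$, where $\overline Z=\sum_eb_e\xi_e/\lambda_e$.*

*Proof.* *Step 1: existence.* Put $\Gamma(u)=\Lambda(\pi+u)-\Lambda(\pi)-\lambda u$, so that $|\Gamma(u)|\le u^2$. The first order condition for $u=\widehat\pi-\pi$ is $u=L-M\Gamma(u)$. Writing $u=L+r$, it becomes $r=-M\Gamma(L+r)$. For $r\in V$,
$$
\|M\Gamma(L+r)\|\le8\kappa\big(\sqrt n\,\|L\|_\infty^2+\sqrt h\,\|r\|^2\big).
$$
Let $R=16\kappa\sqrt n\,\|L\|_\infty^2$. By Lemma 2, $R\lessapprox\sqrt n\,h$, and so $16\kappa\sqrt h\,R\le1$ for large $n$.

Brouwer's theorem gives a solution with $\|r\|\le R$. By strict concavity it corresponds to the unique maximizer. The bound on $\|u\|_\infty$ follows from $\|r\|_\infty\le\sqrt h\,R$.

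*Step 2: fixed effects estimators.* Taylor's theorem gives
$$
|\Gamma(u)-\tfrac12\Lambda''(\pi)L^2|\le|L|^3+|L||r|+r^2.
$$
If $\|d\|\lessapprox1$ and $\|d\|_\infty\lessapprox\sqrt h$, then
$$
\big\langle|d|,\ |L|^3+|L||r|+r^2\big\rangle\lessapprox\sqrt n\,h^{3/2}+\sqrt h\,\|r\|+\sqrt h\,\|r\|^2\lessapprox\delta_n. \tag{A.6}
$$
Take $d=a$ and apply Lemma 2 to obtain
$$
\langle b,u\rangle=Z-\langle a,\Gamma(u)\rangle=Z-\tfrac12\sum_ea_e\Lambda''(\pi_e)M_{ee}+\widetilde O(\delta_n).
$$
This is the first expansion for a coefficient. With Hoeffding's bound $Z\lessapprox1$, it implies $\|\widehat\beta-\beta\|\lessapprox h$.

Consequently $T_ku=L+r'$, where $\|r'\|\lessapprox\sqrt n\,h$. Expand $\Lambda$ around $T_k\pi$, and use (A.6) with $r'$ and $d=n^{-1/2}\mathbf 1$. Together with Lemma 2, this gives
$$
\sqrt n(\widehat F_k-F_k)=\langle b,u\rangle+\tfrac12\sum_eg_eM_{ee}+\widetilde O(\delta_n).
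$$
This proves the first expansion for $F_k$. The second expansion follows because (A.2) gives $\widehat{\mathcal B}-\mathcal B\lessapprox\delta_n$.

*Step 3: the estimator $\overline\theta$.* Let $\varphi(z)=1/\Lambda'(z)=2+2\cosh z$. This function and its derivatives are $O(\kappa)$ on $[-B-1,B+1]$. Evaluating derivatives at $\pi$,
$$
\widehat\pi+\widehat\xi/\widehat\lambda-\pi=\xi/\lambda+\varphi'\xi u+\tfrac12(\varphi''\xi-\varphi'\lambda)u^2+O(\kappa|u|^3).
$$
Take the inner product with $b$. By (A.6), we can replace $u^2$ by $L^2$ and discard the remainder.

Since $r\in V$, Lemma 2 gives
$$
|\langle b\varphi'\xi,r\rangle|\le\|P(b\varphi'\xi)\|\,\|r\|\lessapprox\delta_n.
$$
By Lemma 2 again, the remaining terms equal $\overline Z+\frac12\sum_eb_e\varphi'_e\lambda_eM_{ee}+\widetilde O(\delta_n)$.

Finally, $\varphi'_e\lambda_e=2p_e-1$. By (A.2), the correction in $\overline\theta$ removes the displayed sum up to $\widetilde O(\delta_n)$. ∎

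**Lemma 4 (Reduction to a Grid).** *There is a nonrandom set $\mathcal G\subseteq\mathcal Y$ of at most $4n^{11}$ points with the following property. With probability tending to one, every $y\in\mathcal Y$ has a $y'\in\mathcal G$ such that $Y(y)=Y(y')$ and $\|p(y)-p(y')\|_\infty\le n^{-10}$.*

*Proof.* Partition $\mathcal Y$ by the value of $\lfloor n^{10}\sum_ep_e(y)\rfloor$. On a given part, let $o_e$ be the oscillation of $p_e$. This is the probability that $Y_e$ is not constant on the part.

Monotonicity gives $\sum_eo_e\le n^{-10}$. Hence two or more indicators are nonconstant with probability at most $n^{-20}$.

Choose $y^-\le y^+$ in the part such that
$$
\sum_e[p_e(y^+)-p_e(y^-)]\ge\sum_eo_e-n^{-20}.
$$
Outside an event of probability $2n^{-20}$, the vector $Y(y)$ takes only the values $Y(y^-)$ and $Y(y^+)$ on the part. Let $\mathcal G$ consist of these points, and sum over the at most $n^{11}+1$ parts. ∎

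For a pair $y,y'$ as in Lemma 4, all statistics computed from the indicators at a single threshold agree. Also $\|\pi(y)-\pi(y')\|_\infty\le4\kappa n^{-10}$. By (A.1) and (A.2), the distance $\rho(y,y')$ and the differences in $\theta,\sigma,\mathcal B,Z,\overline Z$ are $O(n^{-2})$. A union bound over $\mathcal G$ shows that Lemma 3 holds simultaneously on $\mathcal Y$, with probability tending to one.

**Gaussian approximation.** Let $S$ be a sum of $n$ independent centered vectors of dimension at most $n^C$, with entries bounded by $n^{-c}$. Suppose that the coordinates of $S$ have variances in $[c,C]$. Let $S^G$ be a centered Gaussian vector with the same covariance. We use three published results.

- **(G1)** We have $\Pr(S\in A)-\Pr(S^G\in A)\to0$, uniformly over rectangles $A$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
- **(G2)** Changing each covariance by at most $n^{-c}$ changes the distribution function of $\|S^G\|_\infty$ by $o(1)$, uniformly (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2).
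- **(G3)** The probability that $\|S^G\|_\infty$ lies in an interval of length $n^{-c}$ tends to zero, uniformly (ibid., Theorem 3).

Without the lower bound on the variances, we still have, for every fixed $\epsilon>0$ and uniformly in $t$,
$$
\Pr(\|S\|_\infty>t+2\sqrt\epsilon)\le\Pr(\|S^G\|_\infty>t)+2\epsilon+o(1). \tag{A.7}
$$
To see this, add to all coordinates the same independent variable, equal to $\epsilon n^{-1/2}$ times a sum of $n$ random signs. Then apply (G1) and Chebyshev's inequality.

**Lemma 5 (Circuit Designs).** *In Section 5.1, suppose that $20m\le n^{1-2\nu}$ and that the load has effective resistance $R(y)\le K$ at every threshold. For large $n$, Assumption 1(iii) holds, and Assumption 1(ii) holds with $160$ in place of $C_0$.*

*Let $U_\ell(y)$ be the voltage across a load link $\ell$ when a unit current passes through the load. For the target $\beta$,*
$$
\sum_{e\text{ in the rows of }\ell}v_e(y)^2=A\,w_\ell(y)U_\ell(y)^2,\qquad A=\frac{8n}{(DqK)^2}\ge\frac{32}K .
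$$

*Proof.* Every cell lies in a complete block on which $x$ is constant. The restriction of any $u\in V$ to this block is a row effect plus a column effect. Since $P_{ee}=\max_{u\in V\setminus\{0\}}u_e^2/\|u\|^2$, the leverage is at most its value within the block, and hence at most $2/\min(D,D')$. For large $n$ we have $D^2\ge n/(5m)$, which gives Assumption 1(iii).

Let $\widetilde x$ be the residual from the $\lambda$-weighted regression of $x$ on the fixed effects. By symmetry, the column effects can be taken equal to a value $\phi$ at each node. After the row effects are minimized out, the residuals on link $\ell$ are $\pm r_\ell/2$, where
$$
r_\ell=1\{\ell\text{ is in the battery}\}+\phi_{\text{tail}}-\phi_{\text{head}}.
$$
The residuals on the two extra blocks are zero. Therefore
$$
\sum_e\lambda_e\widetilde x_e^2=D^2\mathcal E/8,\qquad\mathcal E=\min_\phi\sum_\ell w_\ell r_\ell^2.
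$$

The first order conditions say that the currents $w_\ell r_\ell$ are conserved at every node. Let $\iota$ be the total current. Each battery path carries $\iota/q$, and $\phi_{\mathsf s}-\phi_{\mathsf t}=R\iota$. Summing $r_\ell$ along a battery path gives $K\iota=qK-R\iota$. Hence
$$
\mathcal E=(K+R)\iota^2=qK\iota\ge q^2K/2\ge m/4,
$$
and $n^{-1}\sum_e\lambda_e\widetilde x_e^2\ge1/160$.

Finally, $a=\sqrt n\,\widetilde x/\sum_e\lambda_e\widetilde x_e^2$, and $r_\ell=\iota U_\ell$ on the load. This gives the stated formula. The bound on $A$ follows from $n/D^2\ge4m\ge4q^2K$. ∎

### A.2. Proofs of the Theorems

**Proof of Theorem 1.**

*Part (i).* The bounds on $\sigma$ were proved above. The summands of $Z$ are $\widetilde O(\sqrt h)$, so Lemma 3 and Lindeberg's theorem give asymptotic normality.

*Part (ii).* By Lemmas 3 and 4, the scaled uniform error is $\max_{\mathcal G}|Z|+o_P(1)$. Dudley's entropy bound and (3) give $\mathbb E\max_{\mathcal G}|G|\le C\kappa^{1/4}$. The size of $\mathcal G$ gives the alternative bound $C\sqrt{\log n}$. Now apply (G1).

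*Part (iii).* By (A.2) and Lemma 3, $\|\widehat a\widehat\xi-a\xi\|\lessapprox\delta_n$ on $\mathcal G$, with probability tending to one. For any two pairs of a target and a grid point, Hoeffding's inequality shows that $\sum_ea_e\xi_ea_e'\xi_e'$ is within $\widetilde O(\sqrt h)$ of its mean, with overwhelming probability.

There are $O(n^{22})$ such sums. Hence, with probability tending to one, all bootstrap covariances and correlations on $\mathcal G$ are within $n^{-c}$ of those of $G$. By Lemma 4, the bootstrap supremum over $\mathcal Y$ equals its maximum over $\mathcal G$.

Let $\Psi$ be the distribution function of the maximum of $|G|/\sigma$ over targets and grid points. By (G2), $\widehat t$ lies between the $(\tau\pm o(1))$-quantiles of $\Psi$, with probability tending to one. The supremum of $\sqrt n|\widetilde\theta-\theta|/\widehat\sigma$ is within $O_P(n^{-c})$ of the corresponding maximum of $|Z|/\sigma$. The claim follows from (G1) and (G3).

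*Part (iv).* If $\kappa$ is bounded, (3) and Dudley's bound show that
$$
\mathbb E\sup_{\rho(s,t)\le\epsilon}|G(s)-G(t)|\to0\quad\text{as }\epsilon\to0,
$$
uniformly in $n$. Apply (A.7) to the increments between grid points, and then use Lemma 4. This shows that $Z$ is asymptotically $\rho$-equicontinuous.

Both processes can therefore be approximated by their values on an $\epsilon$-net, whose size is bounded in $n$ by (3). Lindeberg's theorem applies on this net, along any subsequence on which the covariance matrix converges. Let $n\to\infty$ and then $\epsilon\to0$, and use Lemma 3 uniformly on $\mathcal Y$. ∎

**Proof of Theorem 2.** Use the tree of Section 5.2. Here $K\to\infty$, and $20m\le40K4^K\le n^{1-2\nu}$ for large $n$. The path to leaf $y$ has resistance $K$, so $R(y)\le K$. By Lemma 5, the model belongs to $\mathcal M_n$.

Pass a unit current through the load at threshold $y$. By the maximum principle, the voltage across any load link is at most $K$. A link off the path to $y$ therefore carries a current of at most $K/\kappa$, and
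$$
\sqrt{w_\ell}\,|U_\ell|\le K/\sqrt\kappa\le1/4 .
$$
Exactly $K$ links branch off the path. Each link on the path thus carries a current of at least $1-K^2/\kappa$, and so
$$
\sqrt{w_\ell}\,|U_\ell|\ge15/16 .
$$

Choose one leaf below each node at depth $\lfloor K/2\rfloor$, and call this set $\mathcal Y_0$. For distinct $s,t\in\mathcal Y_0$, at least $K/2$ links lie on the path to $s$ but not on the path to $t$. By (A.5) and Lemma 5,
$$
\rho^2(s,t)\ge\frac K2\cdot\frac{32}K\cdot\frac14=4 .
$$
Sudakov's inequality gives $\mathbb E\max_{\mathcal Y_0}G\ge c\sqrt K$. Since $\sigma\le C$, Gaussian concentration yields
$$
\Pr\Big(\max_{\mathcal Y_0}|G|\le c\sqrt K/2\Big)\to0 .
$$

By Anderson's inequality, adding a nonrandom function to $G$ cannot increase this probability. By (G1), the same conclusion holds for $Z$ plus any nonrandom function.

Lemma 3 and (A.2) show that each of the three estimators has a scaled error of this form, up to a uniform $o_P(1)$. Since $\sqrt K\ge c\min\{\kappa^{1/4},\sqrt{\log n}\}$, this proves the claim for $\beta$.

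At $\beta=0$, the leading term for $F_1-F_0$ is $Z(y)\,n^{-1}\sum_e\lambda_e(y)$. At least half of the cells have $\lambda_e=1/4$, so the factor multiplying $Z$ is at least $1/8$. The same argument applies. ∎

**Proof of Theorem 3.**

*Part (i).* By Lemmas 3 and 4, uniformly in $y$,
$$
\sqrt n[\check\theta(y)-\theta(y)]=Z(y^*)+\overline Z(y)-\overline Z(y^*)+o_P(1).
$$

Condition on the drawn cells and their outcomes. This fixes the anchors. The drawn cells contribute at most $N_0\sup_y\|a(y)\|_\infty=o(1)$ to $Z$, and the other cells remain independent. Bernstein's inequality and a union bound give
$$
\sup_y|Z(y^*)|=O_P(\sqrt{\log N_0})=O_P(\sqrt{\log\kappa}).
$$

Let $H(y)=\sum_eb_e^2\Pr(y_e\le y)/\|b\|^2$. The probability that some cell is drawn twice is at most $N_0^2h=o(1)$. Outside this event, the drawn outcomes can be coupled with an independent sample from $H$.

The largest spacing of $N_0$ uniform variables exceeds $t$ with probability at most $(N_0+1)e^{-N_0t}$. Hence, for fixed $Q\geq1$,
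$$
\Pr\Big(\sup_y[H(y)-H(y^*)]>Q\kappa^{-4}\Big)\le(\kappa^5+2)e^{-Q\kappa}+o(1).
$$
The first term tends to zero as $Q\to\infty$, uniformly in $\kappa\ge2$.

For $s<t$, we have $|\lambda_e(t)-\lambda_e(s)|\le\Delta_e$ and $\mathbb E[\xi_e(t)-\xi_e(s)]^2\le\Delta_e$. Assumption 1(iv) therefore gives
$$
\mathbb E[\overline Z(t)-\overline Z(s)]^2\le C\kappa^4[H(t)-H(s)].
$$
Consider the increments of $\overline Z$ between grid points with $|H(t)-H(s)|\le2Q\kappa^{-4}$. Their variances are at most $CQ$, and their $L^2$ covering numbers are at most $(1+C\kappa^4/\epsilon^2)^2$.

By Dudley's bound and (A.7), the largest of these increments is $O_P(\sqrt{\log\kappa})$ for each fixed $Q$. Lemma 4 extends this bound from $\mathcal G$ to $\mathcal Y$. Taking $Q$ large proves part (i).

*Part (ii).* Let $\mathbb P_0$ be the model of Section 5.3. At threshold $y$, link $y$ has conductance one, so $R(y)\le1$. Since $m=n^{o(1)}$, Lemma 5 applies.

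Put $\delta=\sqrt{\log q/(4n)}$, and note that $q^2\delta\to0$. For $r\in\mathcal Y$, define $\mathbb P_r$ by changing the parameters at threshold $r$ only:

- Set $\beta(r)=\delta$.
- Give column effect $-j\delta$ to each node reached after $j$ links of a battery path.
- Give row effect $j\delta$ to each battery link that leaves such a node.

The indices of all battery cells are unchanged. The only indices that change are those of the cells joining a load row to a column of $\mathsf s$, and they decrease by $q\delta$. Each load link has $D^2$ such cells. In each of them, a mass of at most $2q\delta\lambda_e(r)$ moves from outcome $r$ to outcome $r+1$.

On link $r$, this mass is at most $q\delta/2$, and both outcomes have probability at least $1/4$ under $\mathbb P_0$. On the other load links, $\lambda_e(r)\le q^{-3}$. The mass is then at most $2\delta q^{-2}$, and both outcomes have probability at least $q^{-4}$.

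For large $n$ the perturbed functions are thus distribution functions. Each $\lambda_e$ changes by a factor $1+o(1)$, and $\lambda_e\ge1/(2\kappa)$ under $\mathbb P_0$. It follows that $\mathbb P_r\in\mathcal M_n$.

Bounding the Kullback–Leibler divergence of each cell by its chi-square divergence gives, for $q\geq4$,
$$
\mathrm{KL}(\mathbb P_r,\mathbb P_0)\le D^2(2q^2+8q)\delta^2\le n\delta^2=\tfrac14\log q .
$$
By Fano's inequality, any rule for selecting $r$ has an average error probability of at least $3/4-\log2/\log q$. This exceeds $1/2$ for large $n$.

The coefficient functions of distinct $\mathbb P_r$ are $\delta$ apart in the supremum norm. Their functions $F_1-F_0$ are at least $\delta/10$ apart. Indeed, under $\mathbb P_r$ this function vanishes except at $r$, where the two extra blocks alone contribute at least $[\Lambda(\delta)-\Lambda(0)]/2$.

An estimator of either function with uniform error below $\delta/20$ would therefore identify $r$. Since $\delta\ge c\sqrt{\log\kappa/n}$, part (ii) follows. ∎
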